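# Exact least trimmed squares in multiresponse polynomial models with intercept, and the minimum covariance determinant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact algorithms for the least trimmed squares estimate fit least squares to a list of subsets of size $h$. With $p$ parameters, the usual geometric argument leaves $O(n^{p+1})$ subsets. We consider models with a vector response and an additive intercept, whose residuals are polynomials of fixed degree in the parameters, with $b$-bit integer coefficients. For fixed $p\ge2$ and $\varepsilon>0$, and with ties broken by index, we prove that only $O(b^cn^{p+\varepsilon})$ subsets can be stable under the exchange of one observation, where $c$ is a constant. The exponent $p$ cannot be lowered in general. A randomized algorithm finds the exact estimate in $O(b^cn^{p+1/(p+1)+\varepsilon})$ expected algebraic operations. For the minimum covariance determinant of $b$-bit integer data in fixed dimension $d$, the $O(n^v)$ usual candidates, $v=d(d+3)/2$, are reduced to $O(b^cn^{v-1+\varepsilon})$.

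**Keywords:** Dual plot; Feasible subset; Least trimmed squares; Minimum covariance determinant; Nonlinear regression; Polynomial partitioning

## 1. Introduction

Consider the regression model

$$y_i=\alpha+g(\beta,x_i)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the responses $y_i$ and the intercept $\alpha$ belong to $\mathbb R^d$, and $\beta\in\mathbb R^q$. There are $p=d+q$ parameters. Put $z_i(\beta)=y_i-g(\beta,x_i)$. The least trimmed squares (LTS) estimate of Rousseeuw (1985) minimizes the sum of the $h$ smallest values of $|z_i(\beta)-\alpha|^2$. Eliminating $\alpha$, we have to minimize

$$V_S(\beta)=\sum_{i\in S}|z_i(\beta)-\mu_S(\beta)|^2,\qquad \mu_S(\beta)=\frac1h\sum_{i\in S}z_i(\beta), \tag{1.2}$$

over $\beta$ and all $h$-samples $S$, that is, all index sets of size $h$. The minimum covariance determinant (MCD) estimate leads to the same function, with $\beta$ describing a change of coordinates.

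Hössjer (1995) showed that $O(n^2)$ subsets suffice when $d=q=1$, and discussed extensions to nonlinear and multiple regression. For linear regression with one response, Mount et al. (2014) and Klouda (2015) examine $O(n^{p+1})$ subsets. Bernholt and Fischer (2004) compute the MCD from $O(n^v)$ subsets, where $v=d(d+3)/2$. These bounds have a common source: a minimizing $h$-sample consists of the $z_i(\beta)$ in a ball, and the radius is one more unknown. Prescribing the radius instead of $h$ gives a different estimator (Lauer, 2018; Meng, Gómez and Mazumder, 2026).

The $O(n^{p+1})$ subsets cut out by balls come in $n$ sizes, so one expects about $n^p$ of size $h$. Hössjer (1995, Section 3.2) made such a guess for regression through the origin and noted that he had no proof. It is a form of the $k$-set problem of combinatorial geometry, which remains open.

For linear regression, multivariate location and the MCD, the candidates are $k$-sets in dimension $p+1$. A recent bound for $p\ge3$ is $O(n^{p+1-1/(p+1)})$ (arXiv:2612.38618), and the number of $k$-sets can exceed any constant multiple of $n^p$ (Tóth, 2001). The order $n^p$ is known in some small cases. Besides Hössjer's, these include location in the plane (Aggarwal et al., 1991) and subsets cut out by conics in general position (Leroux and Rademacher, 2022), which cover the bivariate MCD.

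In this paper we reach the exponent $p+\varepsilon$ in every dimension, by counting only subsets that no single exchange improves. Our assumption throughout is the following.

**Assumption A.** The integers $d\ge1$, $q\ge0$ and $\kappa\ge1$ are fixed, and $p=d+q\ge2$. Each coordinate of each $z_i(\beta)$ is a polynomial in $\beta$ of degree at most $\kappa$, with integer coefficients of at most $b$ bits.

A common denominator can be cleared, since scaling all residuals does not affect the choice of $S$. No general position is required, and $h$ is arbitrary. Constants may depend on $d,q,\kappa$ and $\varepsilon$. An *operation* is an arithmetic operation, a comparison, or the extraction of a real root of a polynomial of bounded degree.

Under Assumption A we prove that there are $O(b^cn^{p+\varepsilon})$ stable subsets (Theorem 1), and that the exact estimate can be found in $O(b^cn^{p+1/(p+1)+\varepsilon})$ expected operations (Theorem 2). Section 2 defines stability and introduces a dual plot in which each stable subset, apart from exact fits, is followed by a gap. Section 3 subdivides this plot until the gaps can be seen. The refined algorithm is given in Section 4. Section 5 treats sharpness, the MCD and other examples, and Section 6 states what remains open.

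## 2. Stable subsets and dual plots

### 2.1. Minimizing h-samples

Fix $\beta$ and $S$, and write $z_i=z_i(\beta)$ and $\mu=\mu_S(\beta)$. Replacing $i\in S$ by $j\notin S$ moves the mean by $(z_j-z_i)/h$. It therefore changes $V_S(\beta)$ by

$$|z_j-\mu|^2-|z_i-\mu|^2-\frac1h|z_j-z_i|^2. \tag{2.1}$$

**Definition.** An $h$-sample $S$ is *stable at $\beta$* if, for all $i\in S$ and $j\notin S$, the quantity (2.1) is nonnegative, and $i<j$ whenever $z_i=z_j$. It is *stable* if it is stable at some $\beta\in\mathbb R^q$.

**Proposition 1.** *For every $\beta$, some $h$-sample minimizing $V_S(\beta)$ is stable at $\beta$.*

**Proof.** Among the minimizers, take one with the smallest sum of indices. Minimality makes (2.1) nonnegative. If $z_i=z_j$ with $j<i$, the exchange would preserve $V_S(\beta)$ and lower the sum of indices. □

Thus one list of stable subsets serves for all constraints and all penalties on $\beta$.

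Stability also includes the strict local optima of the exchange algorithm of Hawkins (1994a). Indeed, suppose $S$ has a least squares estimate $\hat\beta$, and every exchange strictly increases the refitted sum of squares. Then (2.1) is positive at $\hat\beta$, so $S$ is stable.

**Proposition 2.** *There is an integer $L=O(b+\log n)$ with the following property. Every stable $S$ is stable at a point $\beta$ where each $|z_i-z_j|^2$, and each coordinate of each $\mu_S-z_i$, is zero or has absolute value in $[2^{-L},2^L]$.*

**Proof.** After multiplying (2.1) by $h^2$, stability of $S$ is described by sign conditions on $O(n^2)$ integer polynomials of bounded degree and bit size $O(b+\log n)$. In fixed dimension, a nonempty set of this kind contains a point whose coordinates are rational functions of one real algebraic number, with all polynomials involved of bounded degree and bit size $O(b+\log n)$ (Basu, Pollack and Roy, 2006, Theorem 13.22).

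At this point, a resultant shows that each listed quantity is a root of a nonzero integer polynomial of bounded degree and bit size $O(b+\log n)$. Cauchy's upper and lower bounds for nonzero roots give the claim. □

### 2.2. The dual plot at a pivot

A *chart* consists of a pivot index $o$, a coordinate $\iota\in\{1,\dots,d\}$, and a number $\sigma=\pm2^l$ with $l$ an integer, $|l|\le L$. There are $O(nL)$ charts. The domain of a chart is

$$\Omega_0=\{\xi=(\beta,\omega)\in\mathbb R^q\times\mathbb R^d:\ \omega_\iota=\sigma,\ \|\omega\|_\infty\le|\sigma|\}.$$

We regard it as a subset of $\mathbb R^k$, where $k=p-1$. Define

$$D_i=|z_i-z_o|^2,\qquad N_i=2\langle z_i-z_o,\omega\rangle,\qquad a_i=(z_i-z_o)_\iota/\sigma .$$

These are polynomials in $\xi$ of degree at most $2\kappa$.

The ball with centre $z_o+t\omega$ and with $z_o$ on its boundary grows with $t\ge0$. It contains $z_i$ exactly when $D_i\le tN_i$. Define the entry time of observation $i$ by

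$$u_i(\xi)=\begin{cases}D_i/N_i,&D_i>0,\ N_i>0,\\ 0,&D_i=0,\ i\le o,\\ \infty,&\text{otherwise.}\end{cases}$$

The graphs of the $u_i$ form the *dual plot* of the chart. Put $S(\xi,t)=\{i:u_i(\xi)\le t\}$.

Let $A=6d$. If $i\in S(\xi,t)$ and $t\le3$, then $|z_i-z_o|\le2t|\omega|$, so $|a_i|\le A$. Hence

$$\Psi(\xi,t)=ht-Ah+\sum_{i\in S(\xi,t)}\bigl(A-a_i(\xi)\bigr) \tag{2.2}$$

is right continuous and strictly increasing in $t\in[1,2]$. Let $\tau(\xi)$ be the smallest $t\in[1,2]$ with $\Psi(\xi,t)\ge0$. If there is none, put $\tau(\xi)=2$.

**Proposition 3.** *For every stable $S$ there are a chart and a point $\xi\in\Omega_0$, with all nonzero $D_i(\xi)$ in $[2^{-L},2^L]$, such that either $S=S(\xi,0)$ or*

$$u_i(\xi)\le\tau(\xi)\quad(i\in S),\qquad u_j(\xi)\ge\tau(\xi)+1/h\quad(j\notin S). \tag{2.3}$$

**Proof.** Take $\beta$ from Proposition 2. Among the members of $S$ farthest from $\mu$, let $o$ have the largest index. By this choice and the tie rule, an index $i$ with $z_i=z_o$ belongs to $S$ exactly when $i\le o$.

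If $\mu=z_o$, all members of $S$ have $z_i=z_o$. Then $S=S(\xi,0)$ for any chart with pivot $o$ and any admissible $\omega$.

Otherwise, let $\iota$ be a coordinate of $\mu-z_o$ of largest absolute value. Choose $\sigma$ and $\omega$ so that $\mu-z_o=t\omega$ with $1\le t<2$. Then

$$|z_i-\mu|^2-|z_o-\mu|^2=D_i-tN_i .$$

For $i\in S$ this is nonpositive, so $u_i\le t$. For $j\notin S$, stability against exchanging $o$ and $j$ gives $D_j-tN_j\ge D_j/h$. If $u_j$ is finite, then $D_j,N_j>0$, and division by $N_j$ gives $u_j\ge t+u_j/h\ge t+1/h$.

Thus $S=S(\xi,t)$. Since $|S|=h$ and $\sum_{i\in S}a_i=ht$, we have $\Psi(\xi,t)=0$. Therefore $t=\tau(\xi)$. □

The intercept has been used twice: it produces the gap in (2.3), and its normal equation produces the term $ht$ in (2.2). A similar gap for local optima of $k$-means clustering was observed by Telgarsky and Vattani (2010).

## 3. Subdividing the dual plot

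### 3.1. A partition lemma

A set $F$ *crosses* $\Omega$ if $\Omega$ meets both $F$ and its complement. A semialgebraic set has *bounded complexity* if it is defined by a bounded number of polynomials of bounded degree.

We use the following theorem of Guth (2015). Given $m$ hypersurfaces of bounded degree in $\mathbb R^k$ and an integer $\nu\ge1$, there is a nonzero polynomial $P$ of degree at most $\nu$ such that each of the $O(\nu^k)$ components of $\{P\ne0\}$ meets $O(m/\nu)$ of the hypersurfaces. The constants do not depend on $\nu$. Repetitions are allowed, since copies can be made distinct by adjoining different hyperplanes.

For fixed $\nu$, such a polynomial can be found in $O(m)$ expected operations (Agarwal et al., 2021). The next lemma is the recursive construction used in that paper.

**Lemma 1.** *Fix $k\ge1$ and $\delta>0$. Given $m$ semialgebraic sets of bounded complexity in $\mathbb R^k$ and $R\ge2$, one can partition $\mathbb R^k$ into $O(R^{k+\delta})$ parts, each crossed by at most $m/R$ of the sets.*

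*The parts correspond to the leaves of a tree of bounded degree and depth $O(\log R)$. Each is the intersection of sets of bounded complexity attached to the nodes on its path. The construction takes $O(mR^{k-1+\delta}+R^{k+\delta})$ expected operations.*

**Proof.** Apply Guth's theorem, with a large constant $\nu$, to hypersurfaces containing the boundaries of the given sets. Each component of $\{P\ne0\}$ is crossed by at most $Cm/\nu$ sets. For each component, repeat the construction with the list of these sets. Stop when at most $m/R$ of the original sets remain listed.

A cylindrical decomposition splits $\{P=0\}$ into boundedly many cells, each mapped injectively into a space of lower dimension by a coordinate projection. Treat these by induction on the dimension, dimension zero being trivial. The number of parts satisfies

$$Q(R)\le C\nu^kQ(CR/\nu)+O(R^{k-1+\delta}).$$

For $\nu$ large enough this gives $Q(R)=O(R^{k+\delta})$. The work at a node is linear in the length of its list, and summing over the tree gives the cost. □

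We shall apply the lemma to a bounded number of lists of polynomials at once. Repeat entries until the nonempty lists have the same length within a factor of two. Use the sets $\{P>0\}$ and $\{P<0\}$, and increase $R$ by a constant factor. On each part, all but a fraction $1/R$ *of each list* then have a known constant sign.

### 3.2. The algorithm

Let $\gamma_j$ be the least nonnegative integer with $\gamma_j(\gamma_j+1)/2\ge j$. Then $\gamma_j=O(\sqrt j)$, the sequence $j-\gamma_j$ is nonnegative and nondecreasing, and

$$\gamma_{j-\gamma_j}\le\gamma_j-1\qquad(j\ge1). \tag{3.1}$$

Fix a small $\delta>0$ and a large integer $J$, and put

$$r=n^{1/(J-\gamma_J-1)},\qquad R=(2L+6)r,\qquad \rho_j=\frac nh\,r^{\gamma_j-j}.$$

The $\rho_j$ are nonincreasing, with $\rho_0\ge1$ and $\rho_J=1/(rh)$. Let $M$ be the dimension of the space of polynomials of degree at most $2\kappa$ on $\mathbb R^k$.

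For each chart we build a tree of depth $J$. A node at depth $j$ holds:

- a nonempty cell $\Omega\subseteq\Omega_0$ and an interval $T=[t^-,t^+]\subseteq[1,3]$;
- a set $W$ of at most $nr^{-j}$ *unsettled* indices;
- for each $s=1,\dots,j$, at most $M$ *control polynomials*, each with an interval of length at most $4r^{s-j}$ containing its values on $\Omega$.

The root has $\Omega=\Omega_0$, $T=[1,3]$ and $W=\{1,\dots,n\}$. The constants $K_1,\dots,K_J$ below are chosen in Proposition 4.

**Algorithm for listing the stable subsets.** At each node of depth $j<J$, do the following.

1. *Subdivide.* Form one list containing, for every $i\in W$, the $2L+6$ polynomials
$$D_i,\qquad D_i-2^l\ \ (|l|\le L),\qquad D_i-t^\pm N_i,\qquad a_i\pm A. \tag{3.2}$$
For each control polynomial $B$, form another list $B-\theta$, where $\theta$ runs through $\lceil2r\rceil$ points dividing its interval equally. Apply Lemma 1 to these lists. The children are the nonempty intersections of the parts with $\Omega$.

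2. *Settle.* In each child, an index $i\in W$ is *settled at depth $j+1$* if all its polynomials (3.2) have known constant signs. It is *early* if $u_i<t^-$ throughout the child, *late* if $u_i>t^+$ throughout, and *active* if $u_i\in T$ throughout. Discard the child if an active index has $D_i\notin[2^{-L},2^L]$.

3. *Choose new controls.* For each newly active index, choose $l_i$ with $2^{l_i}\le D_i\le2^{l_i+1}$ on the child. Collect the polynomials
$$G_i=\frac{D_i}{2^{l_i}},\qquad P_i=\frac{t^+N_i-D_i}{2^{l_i}|T|},$$
where $|T|$ is the length of $T$. Add $a_i/A$ for each newly settled index with $|a_i|\le A$ on the child. Choose at most $M$ of the collected polynomials so that all the others are linear combinations of them, with coefficients at most $2^M$ in absolute value. These are the new controls, each with interval $[-2,2]$.

4. *Locate the gap.* Choose a point $\xi_*$ in the child, and find $\hat\tau\in[1,2]$ within $\rho_J$ of $\tau(\xi_*)$. Give the child the interval
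$$\bigl[\hat\tau-K_{j+1}\rho_{j+1},\ \hat\tau+K_{j+1}\rho_{j+1}+1/h\bigr]\cap[1,3].$$

At each node of depth $J$, output whichever of $S(\xi_*,0)$ and $S(\xi_*,\hat\tau+1/(2h))$ have size $h$.

We check that Steps 1–3 produce nodes of the stated form.

In Step 1, at most $(2L+6)|W|/R=|W|/r$ indices remain unsettled. Among the $m=\lceil2r\rceil$ thresholds of a control polynomial, at most $m/(2r)$ have unknown sign. Its interval can therefore be shortened by the factor $(m/(2r)+1)/(m+1)\le1/r$.

In Step 2, an index with $D_i=0$ is early or late. If $D_i>0$, the signs of $D_i-t^\pm N_i$ decide among the three cases.

In Step 3, we have $1\le G_i\le2$ and $P_i=G_i(t^+-u_i)/(u_i|T|)\in[0,2]$ on the child. So all collected polynomials take values in $[-2,2]$ there. The controls are found by column pivoting: repeatedly choose the coefficient vector farthest from the span of those already chosen. In the resulting triangular factor, no entry exceeds the diagonal entry of its row in absolute value. Back substitution gives the bound $2^M$.

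### 3.3. The number of stable subsets

Write $\operatorname{osc}f$ for the difference between the supremum and the infimum of $f$ on a cell. The main point is that $\operatorname{osc}\tau$ decreases by almost a factor $r$ per level. Indices settled long ago are known accurately, and those settled recently are few.

**Proposition 4.** *The constants $K_j$ can be chosen, independently of the data and of $n,h,b$, so that the following hold at every node of depth $j\ge1$:*

*(a) $|\tau(\xi)-\hat\tau|\le K_j\rho_j$ for all $\xi$ in its cell;*

*(b) $\operatorname{osc}u_i\le K_j\rho_j$ for every active index settled at a depth $s\le j-\gamma_j$.*

**Proof.** We use induction on $j$. Implied constants may depend on $J$ and $K_1,\dots,K_{j-1}$. Let $T_s$ be the interval of the ancestor at depth $s<j$. By (a), or directly for the root,

$$[\tau(\xi),\tau(\xi)+1/h]\subseteq T_s,\qquad |T_s|=O(\rho_s+1/h) \tag{3.3}$$

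for every $\xi$ in the present cell. Put $j'=j-\gamma_j$. By the choice of controls, every polynomial collected at depth $s$ has oscillation $O(r^{s-j})$ on this cell.

Let $i$ be active and settled at depth $s\le j'$. With $t^+$ the right endpoint of $T_{s-1}$,

$$u_i=\frac{t^+}{1+|T_{s-1}|P_i/G_i},\qquad 0\le P_i\le2,\quad 1\le G_i\le2 .$$

Hence

$$\operatorname{osc}u_i=O\bigl((\rho_{s-1}+1/h)\,r^{s-j}\bigr).$$

By (3.1), $\gamma_{s-1}+1\le\gamma_j$, so $\rho_{s-1}r^{s-j}\le\rho_j$. Also $s\le j-1$, so $r^{s-j}/h\le\rho_J\le\rho_j$. This proves (b).

Let $X$ be the set of indices still unsettled at depth $j'$. Then

$$|X|\le nr^{-j'}=h\rho_j. \tag{3.4}$$

Let $\bar a_i$ be $a_i$ truncated to $[-A,A]$. Replacing $a_i$ by $\bar a_i$ does not change (2.2). For a settled index, either $\bar a_i$ is constant on the cell or $a_i/A$ was collected in Step 3. At most $nr^{1-s}$ indices are settled at depth $s$. Therefore

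$$\sum_{i\notin X}\operatorname{osc}\bar a_i\le\sum_{s=1}^{j'}nr^{1-s}\,O(r^{s-j})=O(nr^{1-j})=O(h\rho_j). \tag{3.5}$$

By (b), (3.4) and (3.5), we can choose $\Delta=O(\rho_j)$ at least as large as every oscillation in (b), and such that

$$h\Delta\ge2A|X|+\sum_{i\notin X}\operatorname{osc}\bar a_i .$$

Take $\xi,\xi'$ in the cell and put $t=\tau(\xi)$. We claim that $\tau(\xi')\le t+\Delta$. This is clear if $t+\Delta\ge2$. Otherwise $\Psi(\xi,t)\ge0$, and

$$S(\xi,t)\setminus X\subseteq S(\xi',t+\Delta).$$

Indeed, by (3.3) a late index does not belong to $S(\xi,t)$, and an early index has $u_i(\xi')<t$. For an active index the inclusion follows from (b). Since $0\le A-\bar a_i\le2A$, we obtain

$$\Psi(\xi',t+\Delta)\ge\Psi(\xi,t)+h\Delta-2A|X|-\sum_{i\notin X}\operatorname{osc}\bar a_i\ge0 .$$

This proves the claim. By symmetry $\operatorname{osc}\tau\le\Delta$. Statement (a) follows because $|\hat\tau-\tau(\xi_*)|\le\rho_J\le\rho_j$. □

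**Theorem 1.** *Under Assumption A, for every $\varepsilon>0$ there is a constant $c$ such that the number of stable $h$-samples is $O(b^cn^{p+\varepsilon})$, uniformly in $h$.*

**Proof.** We may assume $r>\max(1,4K_J)$, since otherwise $n$ is bounded. We show that the algorithm outputs every stable $S$.

Take the chart and the point $\xi$ from Proposition 3. A cell containing $\xi$ is never discarded, so $\xi$ belongs to a cell of depth $J$. Since $nr^{-(J-\gamma_J)}=1/r<1$, all indices are settled by depth $J-\gamma_J$. In particular every $D_i$ has constant sign on this cell, and $S(\xi,0)=S(\xi_*,0)$. This covers the first alternative of Proposition 3.

Suppose (2.3) holds, and put $\hat t=\hat\tau+1/(2h)$. As $K_J\rho_J<1/(4h)$, Proposition 4(a) gives

$$\tau(\xi)+\frac1{4h}<\hat t<\tau(\xi)+\frac3{4h}.$$

By Proposition 4(b), the entry time of an active index changes by less than $1/(4h)$ between $\xi$ and $\xi_*$. So it belongs to $S(\xi_*,\hat t)$ exactly when it belongs to $S$. By (3.3), early indices belong to both sets and late indices to neither. Thus $S=S(\xi_*,\hat t)$.

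There are $O(nL)$ charts, and each tree has $O(R^{(k+\delta)J})$ nodes. Now $k=p-1$ and

$$r^{(k+\delta)J}=n^{(k+\delta)J/(J-\gamma_J-1)}.$$

The exponent tends to $p-1$ as $J\to\infty$ and $\delta\to0$. The remaining factor is a constant power of $L=O(b+\log n)$, which proves the bound. □

## 4. The refined algorithm

Evaluating (2.2) or fitting a subset from scratch costs $O(n)$ operations. This would use up the factor saved in Theorem 1. We avoid it by precomputing partial sums, as is usual in range searching.

**Theorem 2.** *Suppose Assumption A holds, let $\varepsilon>0$, and attach a vector $w_i$ of fixed dimension to each observation. For a constant $c$, a randomized algorithm using*

$$O\bigl(b^cn^{p+1/(p+1)+\varepsilon}\bigr)$$

*expected operations lists $O(b^cn^{p+\varepsilon})$ $h$-samples, including all stable ones. Each is given by a description of constant size together with $\sum_{i\in S}w_i$.*

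*Within the same bound one obtains the exact optimal LTS value, and an estimate whenever one exists. The parameter $\beta$ may be restricted to any semialgebraic set of bounded complexity.*

**Proof.** Append to $w_i$ the number $1$ and the coefficients of $z_i$ and $|z_i|^2$. Consider the following subsets of $\mathbb R^{p+1}$:

$$F_i=\{(\beta,\alpha,s):|z_i(\beta)-\alpha|^2\le s\},\qquad F_i'=\{(\beta,\alpha,s):z_i(\beta)=\alpha,\ s<i\}.$$

The sum of $w_i$ over $S(\xi,t)$ equals the total weight of the $F_i$ containing $(\beta,z_o+t\omega,t^2|\omega|^2)$, minus the total weight of the $F_i'$ containing $(\beta,z_o,o)$.

Apply Lemma 1 to each family, in dimension $p+1$ and with ratio $n^{p/(p+1)}$. At each node of its tree, store the total weight of the sets that leave the list there and contain the set attached to the node. This takes $O(n^{p+1/(p+1)+\delta})$ expected operations.

To answer a query, descend the tree, add the stored weights, and test the at most $n^{1/(p+1)}$ sets listed at the leaf. Thus a sum over $S(\xi,t)$, and hence $\Psi(\xi,t)$, costs $O(n^{1/(p+1)})$ operations. Step 4 needs $O(\log n)$ queries by bisection, and each output needs one. Multiplying by the number of nodes gives the stated bound for this work.

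It remains to account for the subdivision. A cell is described by $O(\log R)$ polynomials of bounded degree. Testing it for emptiness and finding a point take $(\log R)^{O(1)}$ operations (Basu, Pollack and Roy, 2006, Theorem 13.22). Up to powers of $L$, Steps 1–3 cost $O(nr^{-j}+r)$ operations for each child of a node at depth $j$. Since $k\ge1$ and $n\le r^{J-1}$, the total for one chart is, again up to powers of $L$,

$$\sum_{j<J}r^{(k+\delta)(j+1)}(nr^{-j}+r)=O\bigl(r^{(k+\delta)J+1}\bigr).$$

Over all charts this is $O(b^cn^{p+\varepsilon})$ for suitable $J$ and $\delta$.

Finally, the sums give the coefficients of

$$V_S=\sum_{i\in S}|z_i|^2-\frac1h\Bigl|\sum_{i\in S}z_i\Bigr|^2 .$$

Finding its infimum, and a minimizer if there is one, is an algebraic problem of constant size. By Proposition 1, the best of these fits solves the LTS problem. □

## 5. Examples

### 5.1. The exponent is sharp

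Take the one-way layout with $p$ groups, so that $d=1$ and $q=p-1$. Let the responses in each group be $1,\dots,2m$, and put $n=2pm$ and $h=pm$.

The sum of squares of $s$ distinct integers about their mean is at least $(s^3-s)/12$, with equality for consecutive integers. By convexity, every choice of $m$ consecutive responses from each group is a minimizing $h$-sample. At its least squares estimate, (2.1) is therefore nonnegative. The retained residuals have absolute value at most $(m-1)/2$ and the others at least $(m+1)/2$, so the tie rule holds as well.

This gives $(m+1)^p$ stable subsets, with $b=O(\log n)$. Hence the exponent $p$ in Theorem 1 cannot be lowered for any $p$.

### 5.2. The minimum covariance determinant

For $x_1,\dots,x_n\in\mathbb R^d$, let $\Sigma_S=\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^{\mathsf T}$. The MCD selects an $h$-sample minimizing $\det\Sigma_S$. Following Hawkins (1994b), call $S$ *feasible* if no single exchange lowers this determinant.

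**Theorem 3.** *Fix $d\ge2$ and $\varepsilon>0$, and put $v=d(d+3)/2$. For data with $b$-bit integer coordinates and any $h$, there are $O(b^cn^{v-1+\varepsilon})$ feasible subsets with $\Sigma_S$ nonsingular, up to relabelling of repeated observations. The exact MCD can be computed in $O(b^cn^{v-1+1/v+\varepsilon})$ expected operations.*

**Proof.** Put $z_i=\Gamma x_i$, where $\Gamma$ is lower triangular with $\Gamma_{11}=1$. Its remaining entries form $\beta$. Assumption A holds with $q=d(d+1)/2-1$, so $p=v-1$.

Let $S$ be feasible with $\Sigma_S$ nonsingular. By Cholesky factorization, choose $\Gamma$ so that $\Gamma\Sigma_S\Gamma^{\mathsf T}$ is a positive multiple of the identity. If $S'$ arises from $S$ by one exchange, the inequality of arithmetic and geometric means gives

$$V_{S'}=\operatorname{tr}(\Gamma\Sigma_{S'}\Gamma^{\mathsf T})\ge d\,\det(\Gamma\Sigma_{S'}\Gamma^{\mathsf T})^{1/d}\ge d\,\det(\Gamma\Sigma_S\Gamma^{\mathsf T})^{1/d}=V_S .$$

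Since $\Gamma$ is nonsingular, ties occur only between repeated observations. Retaining the copies with the smallest indices makes $S$ stable, and Theorem 1 gives the count.

For the computation, first check whether $h$ observations lie in a hyperplane, in which case the minimum is zero. Testing the affine hulls of all sets of at most $d$ observations takes $O(n^{d+1})$ operations, and $d+1\le v-1$. Otherwise apply Theorem 2 with $w_i=(x_i,x_ix_i^{\mathsf T})$ and compare the determinants. □

### 5.3. Other models

For integer data, Assumption A covers multivariate location ($q=0$) and multiresponse linear regression. It also covers the growth curve $\alpha+\beta_1\beta_2^{x}$ when $x$ takes values in a fixed finite set of nonnegative integers.

Another example is the trimmed fit of a rigid motion to pairs $(x_i,y_i)$ of integer points in $\mathbb R^3$. Every rotation has the form $x\mapsto\eta x\bar\eta/|\eta|^2$, where one of the four coordinates of the quaternion $\eta$ equals $1$. Multiplying all residuals by $|\eta|^2$ makes them polynomial and preserves stability. Four applications of Theorem 2, with the first and second moments as weights, then supply all the fits needed.

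**Table 1.** Exponents of $n$, with $\varepsilon$ omitted.

| Problem | Usual bound on subsets | Stable subsets | Operations |
|---|---|---|---|
| Growth curve | 4 | 3 | $3+1/4$ |
| Location in $\mathbb R^3$ | 4 | 3 | $3+1/4$ |
| Rigid motion in $\mathbb R^3$ | 7 | 6 | $6+1/7$ |
| MCD in $\mathbb R^3$ | 9 | 8 | $8+1/9$ |
| MCD in $\mathbb R^4$ | 14 | 13 | $13+1/14$ |

## 6. Concluding remarks

Theorem 1 counts stable subsets, not all subsets of size $h$ cut out by balls. It needs a free additive intercept in every coordinate of the response. It therefore gives no new bound for the $k$-set problem, and Hössjer's guess for regression through the origin is not settled here.

The bit size enters the count only through Proposition 2, which limits the number of scales to be distinguished. Polynomial dependence on $\beta$ is used there, in Lemma 1 and in the choice of controls. We do not know whether Theorem 1 holds for arbitrary real data or for transcendental regression functions.

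The operation count exceeds the number of subsets by a factor of about $n^{1/(p+1)}$, which comes entirely from the sums in Section 4. Removing this factor is open. The constants are large and the algorithm has not been implemented. For simple linear regression, Hössjer's algorithm remains faster.
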